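\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\sdp}[1]{\|#1\|_{\rm sdp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{{\rm dist}}
\newcommand{\diam}{{\rm diam}}

\title{How Many Items Does Crowdsourcing Need?\\ A Cubic Law for the Dawid--Skene Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Dawid--Skene model, the items to be labeled are also the only data from which the workers can be assessed. Zhang, Chen, Zhou and Jordan showed that spectrally initialized EM recovers all labels from a nearly optimal number of workers, provided that the items are very numerous. They left open how far the condition on the items can be relaxed. We answer this question for any fixed class distribution. We determine, up to a constant factor, the trade-off between the number of workers $m$, the number of items $n$, the average squared Hellinger separation $h$, the sampling rate and the smallest confusion probability. About $1/h$ items suffice at the optimal number of workers, with no rank or condition-number assumption. With fewer items, uninformative workers can hide the informative ones. For complete labels and $nh\to0$, exact recovery then has the sharp minimax threshold
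\[
\frac{27e^2}{8}\cdot\frac{w_1w_2(w_1+w_2)}{(k-1)^3}\cdot mn^3h^4=\log n,
\]
where $w_1,w_2$ are the two smallest of the $k$ class probabilities. This is polynomially worse than the condition $mnh^2\gtrsim\log n$ that suffices in the one-coin model. All our upper bounds are attained in polynomial time.
\end{abstract}

\section{Introduction}

A crowdsourcing service collects several noisy labels for each item and has to infer the true ones. In the model of Dawid and Skene~\cite{DS}, each worker answers according to her own unknown confusion matrix. Two resources therefore matter. More workers give more evidence about each item, and more items give more evidence about each worker.

Zhang, Chen, Zhou and Jordan~\cite{ZCZJ} settled the role of the first resource up to logarithms. Their algorithm, a spectral method followed by EM, labels every item correctly when
\begin{align}\label{eq:source}
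m=\widetilde\Omega\Big(\frac1{\Dbar}\Big)\quad\mbox{and}\quad
n=\widetilde\Omega\Big(\frac{k^5}{\pi^2\wmin^2\,\sigma_L^{13}\min\{\rho^2,(\rho\Dbar)^2\}}\Big).
\end{align}
Here $\Dbar$ is the average KL-divergence between two classes, $\pi$ is the sampling rate, $\wmin$ is the smallest class probability, $\rho$ is the smallest confusion probability, and $\sigma_L$ is a smallest singular value of certain moment matrices. They proved that $m\gtrsim1/\Dbar$ is necessary. They gave no lower bound on the number of items needed for label recovery, and remarked that their condition on $n$ might be improvable.

We determine how far it can be improved. Let $h$ be the analogue of $\Dbar$ with the squared Hellinger distance in place of the KL-divergence. For any fixed class distribution, we show that the minimax threshold for exact recovery is $m\Info\asymp\log n$, where
\begin{align}\label{eq:info}
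\Info:=h\cdot\min\{1,nh\}\cdot\min\Big\{1,\,(1+n\pi)\Big(\rho+\frac h\pi\Big)\Big\}^2 .
\end{align}
The first factor is the information supplied by a known worker. The second is the usual price of estimating many parameters from few samples. The third comes from \emph{masking}. An informative worker may carry all her information in an answer that she gives very rarely. A worker who gives such an answer at random, about twice in the whole dataset, produces coincidences that look just like hers. Masking makes $\Info$ cubic in $n$. In the cubic regime with complete labels we also find the exact constant in the threshold, for every number of classes and every class distribution.

Two consequences for~\eqref{eq:source} follow. At the optimal number of workers, the number of items needed is of order $1/h$, and the polynomial factors in $\sigma_L$, $\pi$ and $\rho$ can all be dropped. Below that number of items, a polynomial dependence on $\rho$ reappears, and no algorithm can avoid it.

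Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines the problem. Section~\ref{sec:alg} describes the algorithm. The upper and lower bounds are stated in Section~\ref{sec:theory}, and the one-coin model is treated in Section~\ref{sec:onecoin}. The theorems are proved in the Appendix.

\section{Related Work}\label{sec:related}

Gao, Lu and Zhou~\cite{GLZ} identified the Chernoff information as the exact error exponent for known confusion matrices. Their guarantee for unknown general matrices uses the spectral estimate of~\cite{ZCZJ} and inherits a condition on $n$ of the form~\eqref{eq:source}. Sharper results are available for the binary one-coin model~\cite{KOS,GZ,BC}. Section~\ref{sec:onecoin} shows that masking cannot occur in that model.

Exact recovery from few samples in high dimension has been studied for Gaussian mixtures~\cite{Nd,CY}, bipartite block models~\cite{NST,BT} and latent class models~\cite{LCG}. These works measure separation in Euclidean norm, relative to a common or largest noise level. When all response probabilities are comparable, their high-dimensional conditions read $mnh^2\gtrsim\log n$ in our notation, up to logarithmic factors in some cases. Lyu and Gu~\cite{LG} attain the Hellinger-type exponent in latent class models whose response probabilities are bounded away from zero and one. The last factor of~\eqref{eq:info} does not appear in these results.

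The closest ideas come from distribution testing. Hiding light coordinates behind heavy ones, and normalizing each coordinate by its own count, are both established devices in closeness testing~\cite{CDVV}. Canonne, Diakonikolas, Kane and Stewart~\cite{CDKS} carried them over to two-sample testing of binary product distributions, where the sample size grows as the $3/4$ power of the dimension. Our hard instances and our first-stage statistic adapt these devices. Trade-offs for classification from training samples were found by Gerber and Polyanskiy~\cite{GP}, and Kumar, Pote and Scarlett~\cite{KPS} applied such results to clustering distributions separated in total variation. These bounds are tight up to constant or logarithmic factors. We need a different argument to obtain a sharp threshold from unlabeled multi-class data.

We also borrow two tools from community detection. One is the use of Grothendieck's inequality for initialization~\cite{GV}. The other is the principle that exact recovery fails through changes of a single label~\cite{ABH}.

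\section{Problem Setting}\label{sec:setup}

There are $m$ workers, $n$ items and $k\ge2$ classes. The true labels $y_j$ are independent with $\PP[y_j=a]=w_a$, where $0<\wmin=w_1\le w_2\le\dots\le w_k$. Worker $i$ labels item $j$ with probability $\pi$. If she does and $y_j=a$, she answers $z_{ij}=l$ with probability $\mu_{ial}$. Otherwise $z_{ij}=0$. The $z_{ij}$ are independent given $y$. We call $\mu$ a \emph{crowd}, and define
\begin{align*}
\Hbar:=\min_{a\ne b}\frac{\pi}{2m}\sum_{i=1}^m\sum_{l=1}^k\big(\sqrt{\mu_{ial}}-\sqrt{\mu_{ibl}}\big)^2,
\qquad
\Dbar:=\min_{a\ne b}\frac{\pi}{m}\sum_{i=1}^m{\rm KL}(\mu_{ia},\mu_{ib}).
\end{align*}
For $0<h\le\pi$ and $0\le\rho\le1/(2k)$, let $\Theta(h,\rho)$ be the set of crowds with $\Hbar\ge h$ and all $\mu_{ial}\ge\rho$. The standard comparison of the two divergences~\cite{BM} gives, on this set,
\begin{align}\label{eq:compare}
2\Hbar\le\Dbar\le(4+2\log(1/\rho))\Hbar .
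\end{align}

An estimator achieves \emph{exact recovery} if it returns the partition of $[n]$ into the true classes. Naming the classes requires a further assumption and is discussed in Section~\ref{sec:theory}.

We treat $k$ and $w$ as fixed. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $k$, $\wmin$ and a splitting parameter $\epsilon\in(0,1/4]$. All $o(\cdot)$ terms are uniform over crowds.

\section{Our Algorithm}\label{sec:alg}

The algorithm has two stages. The first separates, without error, all classes that are far enough apart. It is already optimal up to a constant factor. The second resolves the remaining classes and attains the sharp constant. Neither stage needs to know $h$ or $\rho$.

Both stages use one family of statistics. A \emph{cell} is a pair $x=(i,l)$ of a worker and an answer. Let $X_{xj}:=\ind(z_{ij}=l)$ and $\lambda_{xa}:=\pi\mu_{ial}$. For a group $G$ of workers, we write $x\in G$ if $i\in G$. Given a set $B$ of items, let $t_x:=\sum_{j\in B}X_{xj}$. We call $u,v\in\mathbb R^B$ a \emph{contrast pair} if their supports are disjoint and each of them sums to zero. For a weight function $\phi$, define
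\begin{align}\label{eq:Q}
Q(u,v):=\sum_{x\in G}\phi(t_x)\,\ip{u}{X_x}\,\ip{v}{X_x}.
\end{align}
Although the weights depend on the data, the mean of $Q$ has an exact form.

\begin{proposition}\label{prop:mean}
Fix $y$, $G$, and a set $B$ that contains at least two items of each class it meets. For classes $a\neq b$, let $t_x'$ be the count in $B$ after two items of class $a$ and two of class $b$ are deleted. Put $\Delta_{aa}:=0$ and
\[
\Delta_{ab}:=\sum_{x\in G}(\lambda_{xa}-\lambda_{xb})^2\,\E[\phi(2+t_x')].
\]
Then every contrast pair satisfies $\E[Q(u,v)]=-\frac12\sum_{j,r}u_jv_r\Delta_{y_jy_r}$.
\end{proposition}

\begin{proof}
For $j\ne r$, the number $\sum_{x\in G}\E[\phi(t_x)X_{xj}X_{xr}]$ depends only on the classes of $j$ and $r$. Call it $A_{y_jy_r}$. Take distinct items $j,r$ of class $a$ and $j',r'$ of class $b$. Then
\[
A_{aa}+A_{bb}-2A_{ab}=\sum_{x\in G}\E\big[\phi(t_x)(X_{xj}-X_{xj'})(X_{xr}-X_{xr'})\big].
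\]
If both differences are nonzero, then $t_x=2+t'_x$. By independence the right side equals $\Delta_{ab}$. Hence $A_{ab}=(A_{aa}+A_{bb}-\Delta_{ab})/2$. The first two terms contribute nothing to $\sum u_jv_rA_{y_jy_r}$, because $u$ and $v$ sum to zero.
\end{proof}

We assign each worker independently to one of three groups $G_1,G_2,G_3$, with probabilities $\epsilon,\epsilon,1-2\epsilon$. We also set
\[
V:=\frac{m\min\{1,n\pi\}^2}{n},\qquad \theta:=\sqrt{V\log n}+\log n,\qquad \zeta:=(\log n)^{1/4}.
\]

\subsection{Stage 1: Separating Distant Classes}

In this stage $\phi(t)=1/t$, with $\phi(0)=0$, and $Q_g$ denotes~\eqref{eq:Q} for the group $G_g$. For a matrix $A$, let $\sdp{A}$ be the maximum of $\sum A_{jr}\ip{\xi_j}{\xi'_r}$ over unit vectors $\xi_j,\xi_r'$. Let $\|A\|_{\infty\to1}$ be the same maximum over signs. The first norm is the value of a semidefinite program, and Grothendieck's inequality (see~\cite{AN}) states that
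\begin{align}\label{eq:groth}
\|A\|_{\infty\to1}\le\sdp{A}\le2\|A\|_{\infty\to1}.
\end{align}
Starting from $B=[n]$, we apply the following steps recursively. The constant $K_0$ is chosen in Appendix~\ref{app:stage1}.

\begin{enumerate}[(1)]
\item Let $B_2:=\{j\in B:j\le\epsilon n\}$ and $B_1:=B\setminus B_2$. Let $\Pi_1,\Pi_2$ subtract the mean from vectors indexed by $B_1,B_2$, respectively. Form the $B_1\times B_2$ matrix $W_{jr}:=nQ_1(\Pi_1e_j,\Pi_2e_r)$, and compute
\begin{align}\label{eq:program}
\Mhat\in\arg\min_A\Big\{\|A\|_F+\frac{\zeta}{n}\sdp{W-A}\Big\}.
\end{align}
\item For $s\in B_1$, let $v^s\in\{\pm1\}^{B_2}$ be the sign pattern of row $s$ of $\Mhat$. For distinct $j,j'\in B$, restrict $v^s$ to $B_2\setminus\{j,j'\}$ and subtract its mean there, obtaining $v^{s,j,j'}$. Put
\[
\dist(j,j'):=\max_{s\in B_1}\big|Q_2(e_j-e_{j'},v^{s,j,j'})\big|,\qquad \diam:=\max_{j\neq j'}\dist(j,j').
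\]
\item If $\diam\le K_0\theta$, declare $B$ a \emph{leaf}. Otherwise join $j$ and $j'$ whenever $\dist(j,j')\le\diam/(4k)$, and recurse on the connected components.
\end{enumerate}

The program~\eqref{eq:program} is convex, and it is enough to solve it within a factor $1+1/n$, which takes polynomial time. If a step of either stage is undefined, or a split has only one component, the algorithm stops with an arbitrary output.

\subsection{Stage 2: Answers Given Exactly Twice}

In this stage $\phi(t)=\ind(t=2)$, and $T$ denotes~\eqref{eq:Q} for the group $G_3$. Thus a cell is used only if the worker gave that answer to exactly two items of the leaf. We process each leaf $B$ as follows.

\begin{enumerate}[(1)]
\item Let $r_0:=\theta\sqrt n\,\zeta^{-1/4}$. While some remaining row of $\Mhat$ has at least $n\wmin/4$ remaining rows within Euclidean distance $2r_0$, remove all remaining rows within distance $4r_0$ of it and call their indices a \emph{cluster}.
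\item For an item $j\in B$ and two clusters $A,A'$, delete $j$ from both. Divide $A$ into its first $\lceil\epsilon|A|\rceil$ elements $A_0$ and the rest $A_1$, and divide $A'$ in the same way. Writing $\bar1_S$ for the uniform probability vector on $S$, put
\begin{align}\label{eq:uv}
u:=e_j-\tfrac12(\bar1_{A_0}+\bar1_{A'_0}),\qquad v:=\bar1_{A_1}-\bar1_{A_1'}.
\end{align}
Say that $j$ prefers $A$ to $A'$ if $T(u,v)>0$.
\item Assign each $j\in B$ to the cluster that it prefers to all others.
\end{enumerate}

\section{Convergence Analysis}\label{sec:theory}

The first theorem covers all values of $h$, $\rho$ and $\pi$. Recall $\Info$ from~\eqref{eq:info}. The proof is in Appendix~\ref{app:stage1}.

\begin{theorem}\label{thm:stage1}
Let $\epsilon=1/4$. There is a constant $C$ such that, if $n\ge C$ and $m\Info\ge C\log n$, then for every crowd in $\Theta(h,\rho)$ the leaves of Stage 1 are the true classes with probability at least $1-1/n$.
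\end{theorem}

The second theorem gives the constant in the cubic regime. It is proved in Appendix~\ref{app:stage2}. Let
\[
\gamma:=\frac{27e^2}{8}\cdot\frac{w_1w_2(w_1+w_2)}{(k-1)^3}.
\]

\begin{theorem}\label{thm:stage2}
Let $\pi=1$, $n\to\infty$ and $nh\to0$. For every $\eta>0$ there is an $\epsilon>0$ such that, if
\[
\gamma\,mn^3h^4\ge(1+\eta)\log n,
\]
then the two-stage algorithm achieves exact recovery with probability $1-o(1)$, uniformly over $\Theta(h,0)$.
\end{theorem}

Both results are optimal, even for crowds that satisfy the structural assumptions of~\cite{ZCZJ}. To state these assumptions, fix any partition of the workers into three sets, each of size at least $m/4$. Let $C^\diamond_g$ be $\pi$ times the average confusion matrix of the $g$-th set, with columns indexed by the true class. Let $\kappa$ be the smallest amount by which a diagonal entry of some $C^\diamond_g$ exceeds another entry in its column. Let $\sigma_L$ be the smallest singular value among the matrices $C_g^\diamond\,{\rm diag}(w)\,(C_{g'}^\diamond)^T$. The analysis in~\cite{ZCZJ} assumes $\kappa,\sigma_L>0$. We define
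\[
\Theta^\circ(h,\rho):=\big\{\mu\in\Theta(h,\rho):\ \kappa\ge\pi/\sqrt m,\ \ \sigma_L\ge\wmin\pi^2/m\big\}.
\]
The following lower bounds are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\mathcal R$ be the infimum, over all estimators, of the largest probability that exact recovery fails on a crowd in $\Theta^\circ(h,\rho)$.
\begin{enumerate}[(a)]
\item There are constants $c,C$ such that, if $m,n\ge C$, $h\le\pi/1024$ and $m\Info\le c\log n$, then $\mathcal R\ge3/4$.
\item Let $\pi=1$, $m,n\to\infty$, $nh\to0$ and $\rho=o(h)$. If $\gamma\,mn^3h^4\le(1-\eta)\log n$ for a fixed $\eta>0$, then $\mathcal R\to1$.
\end{enumerate}
\end{theorem}

For complete labels, Theorems~\ref{thm:stage1} and~\ref{thm:lower}(a) show that the number of workers needed is
\[
m\asymp\log n\times
\begin{cases}
h^{-1} & \mbox{if } n\ge1/h,\\
(nh^2)^{-1} & \mbox{if } n\le 1/h \mbox{ and } \rho\ge1/n,\\
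(n^3h^2\rho^2)^{-1} & \mbox{if } h\le\rho\le1/n,\\
(n^3h^4)^{-1} & \mbox{if } n\le1/h \mbox{ and } \rho\le h.
\end{cases}
\]
In the last two regimes, halving the number of items multiplies the number of workers needed by about eight. The third line also shows that the floor $\rho$ has a real effect on the difficulty of the problem. Adding noise to the answers, as suggested in~\cite{ZCZJ} to create a floor, cannot remove this effect, because the lower bound applies to every estimator.

We next compare with~\eqref{eq:source}. The full condition on the workers in~\cite{ZCZJ} implies $m\gtrsim\log(1/\rho)\log n/\Dbar$. By~\eqref{eq:compare} and Theorem~\ref{thm:stage1}, exact recovery under this condition needs only
\[
n\ge C\max\{1,\ \log(1/\rho)/\Dbar\},
\]
for every $\pi$ and even if $\sigma_L=0$. Conversely, when $mh=O(\log n)$, Theorem~\ref{thm:lower}(a) forces $n\gtrsim1/h$. Since $\Dbar\ge2\Hbar$, this lower bound also holds over crowds with $\Dbar\ge2h$.

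Finally, if $\kappa>0$, each recovered class can be named by its most frequent answer. By Bernstein's inequality, this rule misnames a true class of size $n_a$ with probability at most $k\exp(-cmn_a\kappa^2/\pi)$. When the partition and the names are correct, the empirical confusion matrices coincide with those computed from the true labels.

\section{One-Coin Model}\label{sec:onecoin}

In the one-coin model, $\mu_{iaa}=p_i$ and $\mu_{ial}=(1-p_i)/(k-1)$ for $l\neq a$. Zhang et al.\ observed that their sufficient condition on $n$ is much milder for this model. The next result, proved in Appendix~\ref{app:onecoin}, turns that comparison of upper bounds into a separation.

\begin{theorem}\label{thm:onecoin}
Let $\epsilon=1/4$. If $n\ge C$ and $mh\min\{1,nh\}\ge C\log n$, then for every one-coin crowd with $\Hbar\ge h$ the leaves of Stage 1 are the true classes with probability at least $1-1/n$.
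\end{theorem}

For example, take $\pi=1$ and $h=n^{-\alpha}$ with $\alpha>1$. Then $O(n^{2\alpha-1}\log n)$ one-coin workers suffice, whereas general crowds with the same separation need $\Omega(n^{4\alpha-3}\log n)$ workers. The reason is that any answer by which a one-coin worker distinguishes two classes has probability at least $1/k$ on one of them, so it cannot be masked.

\section{Conclusions}

For a fixed class distribution, the quantity $\Info$ determines when the labels in the Dawid--Skene model can be recovered exactly. Unknown confusion matrices cost only a constant factor when $n\gtrsim1/h$. For smaller $n$, complete labels and no floor, they cost a factor of order $(nh)^{-3}$.

Some questions remain. Outside the cubic regime we have not determined the dependence on $k$ and $\wmin$, and the sharp constant is proved only for complete labels. Our algorithm was designed for the proof and needs large $n$. It would be interesting to know whether a variant of EM reaches the same threshold.

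\appendix

\section{Proof of Theorem~\ref{thm:stage1}}\label{app:stage1}

Throughout, $n$ is larger than a suitable constant. We condition on a label vector $y$ whose class counts, both among the items $j\le\epsilon n$ and among the others, are within $n^{2/3}$ of their means. This event has probability $1-O(n^{-2})$.

A \emph{block} is a nonempty union of true classes. There are fewer than $2^k$ blocks, so we may take union bounds over them. For a block $B$, with $a,b$ ranging over its classes, define
\[
\Lambda_x:=\max_a\lambda_{xa},\qquad d_x:=\Lambda_x-\min_a\lambda_{xa},\qquad R_x:=\frac{d_x^2}{\Lambda_x+1/n},\qquad R:=\sum_xR_x .
\]
The mean count $\tau_x:=\E[t_x]$ satisfies $cn\Lambda_x\le\tau_x\le n\Lambda_x\le n\pi$. We also put
\[
S_{ab}:=n\sum_x(\lambda_{xa}-\lambda_{xb})^2\,\E\Big[\frac1{2+t_x'}\Big],
\qquad
P_{ab}:=\sum_x\frac{(\lambda_{xa}-\lambda_{xb})^2}{\max\{\lambda_{xa},\lambda_{xb}\}+1/n},
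\]
and write $S^g_{ab}$ for the part of $S_{ab}$ that comes from $G_g$. The proof rests on three lemmas, which bound the signal, bound the noise and describe the leaves.

\begin{lemma}\label{lem:signal}
In every block, $cR\le\max_{a,b}S_{ab}\le CR$, and each worker contributes at most $C$ to each $S_{ab}$. For distinct classes of the block, $P_{ab}\le R$ and $P_{ab}^2\le CRS_{ab}$. For crowds in $\Theta(h,\rho)$,
\begin{align}\label{eq:P}
P_{ab}\ge c\,mh\min\{1,n(h+\pi\rho)\}.
\end{align}
\end{lemma}

\begin{lemma}\label{lem:noise}
Fix a block, a group $G_g$, and a contrast pair with $\|u\|_\infty,\|v\|_\infty\le2$. Let $Q=Q_g(u,v)$.
\begin{enumerate}[(i)]
\item With probability at least $1-e^{-2n}$, we have $|Q-\E Q|\le Cn(\sqrt{V+R}+1)$.
\item If $u=e_j-e_{j'}$, then with probability at least $1-n^{-5}$ we have $|Q-\E Q|\le C(\theta+\sqrt{R\theta})$.
\end{enumerate}
\end{lemma}

Let $M$ be the expectation of $W$ given $y$ and the groups.

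\begin{lemma}\label{lem:leaves}
There are constants $K_0,K_1$ such that the following holds for every crowd, with probability $1-O(n^{-2})$. Every leaf is a block with $R\le K_1\theta$. Moreover, every block satisfies
\begin{align}
|S^g_{ab}-\epsilon S_{ab}|&\le C(\sqrt{R\log n}+\log n)\qquad\mbox{for $g=1,2$ and all $a,b$},\label{eq:split}\\
\|\Mhat-M\|_F^2&\le Cn^2(\theta+R)^2/\zeta .\label{eq:frob}
\end{align}
\end{lemma}

Let $P:=mh\min\{1,n(h+\pi\rho)\}$. Clearly $P\ge mh\min\{1,nh\}\ge m\Info$. Considering $n\pi\ge1$ and $n\pi<1$ separately gives
\[
\frac{\min\{1,n(h+\pi\rho)\}}{\min\{1,n\pi\}}\ge\frac12\min\Big\{1,(1+n\pi)\Big(\rho+\frac h\pi\Big)\Big\},
\]
so $P^2/V\ge m\Info/4$. If $m\Info\ge K\log n$ with $K\ge1$, these two bounds imply $P\ge\sqrt K\theta/3$. By Lemma~\ref{lem:signal}, every block with at least two classes then has $R\ge c\sqrt K\theta$. For large $K$ this exceeds $K_1\theta$. By Lemma~\ref{lem:leaves}, every leaf is a single class, which proves the theorem.

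\subsection{Proof of Lemma~\ref{lem:signal}}

Jensen's inequality gives $\E[1/(2+t'_x)]\ge1/(2+n\Lambda_x)$. In the other direction, the expectation is at most $1/2$, and
\[
\E\Big[\frac1{2+t_x'}\Big]\le\int_0^1\E[s^{t'_x}]\,ds\le\int_0^1e^{-(1-s)\E t_x'}\,ds\le\frac{C}{n\Lambda_x}.
\]
Hence the term of cell $x$ in $S_{ab}$ is within constant factors of $\delta_x^2/(\Lambda_x+1/n)$, where $\delta_x:=|\lambda_{xa}-\lambda_{xb}|$. This quantity is at most $R_x\le1$, and it equals $R_x$ for some pair $a,b$. The first sentence of the lemma follows.

Let $\lambda_x^+$ and $\lambda_x^-$ be the larger and smaller of $\lambda_{xa},\lambda_{xb}$. The function $\lambda\mapsto(\lambda-\lambda_x^-)/(\lambda+1/n)$ is increasing, so
\[
\frac{\delta_x^2}{\lambda_x^++1/n}\le\frac{\delta_xd_x}{\Lambda_x+1/n}.
\]
Summing gives $P_{ab}\le R$. The Cauchy--Schwarz inequality gives $P_{ab}^2\le CRS_{ab}$.

Finally, let $H_x:=(\sqrt{\lambda_{xa}}-\sqrt{\lambda_{xb}})^2$, so that $\sum_xH_x\ge2mh$. Since $\delta_x^2\ge H_x\lambda_x^+$,
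\begin{align}\label{eq:PH}
P_{ab}\ge\sum_xH_x\,\frac{n\lambda_x^+}{1+n\lambda_x^+}.
\end{align}
Using $\lambda_x^+\ge\pi\rho$ gives $P_{ab}\ge mh\min\{1,n\pi\rho\}$. We may instead use $\lambda_x^+\ge H_x$ and apply Jensen's inequality, over the $mk$ cells, to the convex increasing function $s\mapsto ns^2/(1+ns)$. This gives $P_{ab}\ge cmh\min\{1,nh\}$. The two bounds together prove~\eqref{eq:P}.

\subsection{Proof of Lemma~\ref{lem:noise}}

Fix a cell, drop its index from $X,t,\tau,\Lambda,d$, and let $Y:=\ip uX\ip vX/t$, with $Y=0$ when $t=0$. Because $u$ and $v$ sum to zero, $|\E\ip uX|$ and $|\E\ip vX|$ are at most $2nd$. We will also use that $nd^2/\tau\le CR_x$ when $\tau>1$.

\paragraph{Part (i).} By scaling, assume $\|u\|_\infty,\|v\|_\infty\le1$. We claim that
\begin{align}\label{eq:mgf}
\log\E\, e^{s(Y-\E Y)}\le Cs^2\big(\min\{1,\tau\}^2+nR_x\big)\qquad\mbox{for }|s|\le c.
\end{align}

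Suppose that $\tau\le1$. The supports of $u$ and $v$ are disjoint, so $|Y|\le t\,\ind(t\ge2)$. Since $\PP[t=\ell]\le\tau^\ell/\ell!$, we get $\E[Y^2e^{|Y|}]\le C\tau^2$. This implies~\eqref{eq:mgf}.

Suppose that $\tau>1$. Let $\alpha:=\E\ip uX/\tau$ and $\alpha':=\E\ip vX/\tau$. Both are at most $\min\{1,2nd/\tau\}$ in absolute value. The variables $U:=\ip uX-\alpha t$ and $U':=\ip vX-\alpha't$ are centered, and
\[
Y=\frac{UU'}{t}+\big(\alpha'U+\alpha U'+\alpha\alpha't\big).
\]
The bracket is a linear form in the independent variables $X_j$, with coefficients at most $C\min\{1,nd/\tau\}$. For $|s|\le c$, its centered log-moment generating function is at most $Cs^2n^2d^2/\tau\le Cs^2nR_x$.

For the first term, note that $|U|\le2t$. Hence the event $U^2>\xi t$ forces $t>\xi/4$ and $|U|>\xi/2$. If also $t<\tau/2$, then $\tau>\xi/2$, and this case has probability at most $e^{-\tau/8}\le e^{-\xi/16}$. Otherwise $|U|\ge\max\{\xi/2,\sqrt{\xi\tau/2}\}$, which has probability at most $2e^{-c\xi}$ by Bernstein's inequality. The same holds for $U'$. Thus $UU'/t$ has sub-exponential norm at most $C$. Combining the two terms by the Cauchy--Schwarz inequality proves~\eqref{eq:mgf}.

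We combine the $k$ cells of a worker by H\"older's inequality, and different workers by independence. This yields $\log\E\, e^{s(Q-\E Q)}\le Cs^2n(V+R)$ for $|s|\le c$. A Chernoff bound completes part (i).

\paragraph{Part (ii).} Now $|Y|\le2$. Let $t''$ be the count outside $\{j,j'\}$. Its mean is at least $\tau/2$, and $|\ip vX|\le2t''$. Since $Y=0$ unless $X_j\ne X_{j'}$,
\[
\E[Y^2]\le2\Lambda\,\E\Big[\frac{\ip vX^2}{(1+t'')^2}\Big].
\]
If $\tau\le1$, this is at most $8\Lambda\PP[t''\ge1]\le C\tau^2/n$. If $\tau>1$, we split according to whether $t''\ge\tau/4$ and obtain
\[
\E[Y^2]\le C\Lambda\Big(\frac{\tau+n^2d^2}{\tau^2}+e^{-c\tau}\Big)\le C\Big(\frac1n+R_x\Big).
\]
So $Q$ is a sum over workers of independent terms bounded by $2k$, with total variance at most $C(V+R)$. Bernstein's inequality completes the proof.

\subsection{Proof of Lemma~\ref{lem:leaves}}

Inequality~\eqref{eq:split} is Bernstein's inequality for the random assignment of workers to groups, combined with Lemma~\ref{lem:signal}. We condition on groups that satisfy it, and fix a block.

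By Proposition~\ref{prop:mean}, $M=-\frac12\Pi_1(S^1_{y_jy_r})_{j,r}\Pi_2$. So $M_{jr}$ depends only on the classes of $j$ and $r$. We write $M_{ab}$ for these values, and $M_a$ for the common row of class $a$. The columns of $M$ sum to zero, and
\begin{align}\label{eq:four}
\max_{a,b}|M_{ab}|\le CR,\qquad M_{aa}-M_{ab}-M_{ba}+M_{bb}=S^1_{ab}.
\end{align}

\paragraph{Step (1).} Apply Lemma~\ref{lem:noise}(i) to the at most $2^n$ pairs of centered sign vectors, and use~\eqref{eq:groth}. With probability at least $1-e^{-n}$,
\[
\sdp{W-M}\le Cn^2(\sqrt{V+R}+1)\le Cn^2(\theta+R)/\zeta^2.
\]
We have $\|M\|_F\le CnR$. Comparing the objective~\eqref{eq:program} at $\Mhat$ and at $M$ therefore gives
\[
\|\Mhat\|_F\le\|M\|_F+Cn(\theta+R)/\zeta,\qquad \sdp{M-\Mhat}\le Cn^2(\theta+R)/\zeta .
\]
Since $M$ is constant on each of at most $k^2$ rectangles, $\ip{M}{M-\Mhat}\le CR\,\sdp{M-\Mhat}$. Now~\eqref{eq:frob} follows from the identity
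$\|\Mhat-M\|_F^2=\|\Mhat\|_F^2-\|M\|_F^2+2\ip M{M-\Mhat}$.

\paragraph{Step (2).} Condition on the answers of $G_1$. Put
\[
F_s(a):=\ip{M_a}{v^s}/n,\qquad \dist^*(a,b):=\max_s|F_s(a)-F_s(b)|.
\]
This is a pseudometric on the classes of the block. Its diameter $\diam^*$ is at most $CR$.

For $y_j=a$ and $y_{j'}=b$, the mean of $Q_2(e_j-e_{j'},v^{s,j,j'})$ is
$-\frac1{2n}\sum_rv^{s,j,j'}_r(S^2_{ay_r}-S^2_{by_r})$.
Replacing $S^2$ by $S^1$ and $v^{s,j,j'}$ by $\Pi_2v^s$ turns this into $F_s(a)-F_s(b)$. The first replacement is controlled by~\eqref{eq:split}, and the second by $\|v^{s,j,j'}-\Pi_2v^s\|_1\le C$. By Lemma~\ref{lem:noise}(ii) and a union bound over $(s,j,j')$, with probability at least $1-n^{-2}$,
\begin{align}\label{eq:dist}
|\dist(j,j')-\dist^*(y_j,y_{j'})|\le C(\theta+\sqrt{R\theta}+R/n)\qquad\mbox{for all }j\ne j'.
\end{align}

Suppose that $R\ge K\theta$ for a large constant $K$. Then $\max S^1_{ab}\ge cR$ by~\eqref{eq:split}. By~\eqref{eq:four}, some class $a$ has $\|M_a\|_1\ge cnR$. By~\eqref{eq:frob}, some row $s$ of this class has $\|\Mhat_s-M_a\|_1\le CnR/\sqrt\zeta$. Hence
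\[
F_s(a)\ge\big(\|M_a\|_1-2\|\Mhat_s-M_a\|_1\big)/n\ge cR.
\]
The columns of $M$ sum to zero, so $F_s(b)\le0$ for some $b$. Thus $\diam^*\ge cR$. If $K$ is large enough, the error in~\eqref{eq:dist} is then at most $\diam^*/(20k)$.

\paragraph{Step (3).} By~\eqref{eq:dist}, we always have $\diam\le C(R+\theta)$. Choose $K_0$ so that $\diam>K_0\theta$ implies $R\ge K\theta$. If the block is split, the error bound just proved shows two things. Items of the same class are joined, and joined items have $\dist^*<\diam^*/k$. So the components are blocks, and the two most distant classes lie in different components. By induction, the recursion visits only blocks and terminates.

Finally, choose $K_1\ge K$ so large that $R>K_1\theta$ implies $\diam\ge cR>K_0\theta$. Such a block is never a leaf.

\section{Proof of Theorem~\ref{thm:stage2}}\label{app:stage2}

Choose $\epsilon\le1/4$ with $(1-3\epsilon)^6(1+\eta)>1$. Here $V=m/n$. The hypotheses imply
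\begin{align}\label{eq:scales}
\theta/\log n\to\infty,\qquad \theta\le Cmnh^2,\qquad mh\to\infty .
\end{align}
We work on the event of Lemma~\ref{lem:leaves}. With $H_x$ as in the proof of Lemma~\ref{lem:signal}, Chebyshev's inequality also lets us assume that
\begin{align}\label{eq:G3}
\sum_{x\in G_3}H_x\ge2(1-3\epsilon)mh\qquad\mbox{for every pair of distinct classes}.
\end{align}
We condition on $y$, the groups, and the answers of $G_1\cup G_2$. These are independent of the noise in the answers of $G_3$. Fix a leaf $B$. It satisfies $R\le K_1\theta\le Cmnh^2$.

\paragraph{The clusters.} For distinct classes of $B$, Lemma~\ref{lem:signal} gives $P_{ab}\ge cmnh^2\ge c\theta$, and hence $S_{ab}\ge cP_{ab}^2/R\ge c\theta$. By~\eqref{eq:split} and~\eqref{eq:scales}, $S^1_{ab}\ge c\theta$. Then~\eqref{eq:four} gives $\|M_a-M_b\|_2\ge c\theta\sqrt n$, which exceeds $8r_0$ for large $n$.

Call a row of $\Mhat$ good if it is within $r_0$ of the same row of $M$. By~\eqref{eq:frob}, all but $O(n/\sqrt\zeta)=o(n)$ rows are good. Each center chosen in Step (1) is within $2r_0$ of a remaining good row, and hence within $3r_0$ of some $M_a$. Its cluster contains all good rows of class $a$ and no other good row. The loop continues as long as the good rows of some class remain. So there is exactly one cluster for each class, and it differs from that class's part of $B_1$ in $o(n)$ items.

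Fix an item $j$ of class $a$ and another class $b$ of $B$. Let $T=T(u,v)$, with $u,v$ given by~\eqref{eq:uv} for the clusters of $a$ and $b$. It suffices to show that $\PP[T\le0]=o(1/n)$.

\paragraph{The mean.} Let $\Delta$ be the matrix of Proposition~\ref{prop:mean} for this stage. Since $\ind(t=2)\le2/t$, all its entries are at most $CR/n\le Cmh^2$. The total masses of $u$ on the classes are $1/2+o(1)$ on $a$, $-1/2+o(1)$ on $b$, and $o(1)$ elsewhere. Those of $v$ are $1+o(1)$, $-1+o(1)$ and $o(1)$. Therefore
\begin{align}\label{eq:meanT}
\E T=\Delta_{ab}/2+o(mh^2),\qquad \Delta_{ab}=\sum_{x\in G_3}(\lambda_{xa}-\lambda_{xb})^2\,\PP[t_x'=0].
\end{align}

Let $\omega:=(nh)^{1/4}$. Call a cell \emph{light} if $n\Lambda_x\le\omega$, and let $L$ be the number of light cells in $G_3$. Every worker has a cell with $\Lambda_x\ge1/k$, so $L\le N:=(k-1)m$.

A cell that is not light has $H_x\le d_x^2/\Lambda_x\le(1+1/\omega)R_x$. Together these cells contribute at most $CR/\omega=o(mh)$ to~\eqref{eq:G3}. On a light cell we have $\PP[t'_x=0]\ge1-\omega$ and $|\lambda_{xa}-\lambda_{xb}|\ge H_x$. The Cauchy--Schwarz inequality over the light cells, with~\eqref{eq:G3} and~\eqref{eq:meanT}, gives
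\begin{align}\label{eq:meanlow}
\E T\ge(1-o(1))\,\frac{2(1-3\epsilon)^2m^2h^2}{L}.
\end{align}

\paragraph{The variance.} Let $Y_x$ be the term of cell $x$ in $T$. Let $b_x$ be the largest probability that the items of $B$ with $X_{xr}=1$ form a given pair. Then
\[
\E[Y_x^2]\le\|u\|_2^2\|v\|_2^2\,b_x,\qquad b_x\le\Lambda_x^2\min\big\{e^{2-\tau_x},\ e^{-(|B|-2)(\Lambda_x-d_x)}\big\}.
\]
We bound $b_x$ in three cases.
\begin{itemize}
\item If $x$ is light or $\Lambda_x\ge1/k$, then $b_x=o(n^{-2})$.
\item If $nd_x>\omega$, then $b_x\le C/(n^2(1+n\Lambda_x))\le CR_x/(n\omega^2)$. The sum over these cells is at most $Cmh^2/\omega^2=o(m/n^2)$.
\item There are at most $N-L$ other cells in $G_3$. Since $\max_{s\ge0}s^2e^{-s}=4e^{-2}$, each of them has $b_x\le4e^{\omega-2}/(|B|-2)^2$.
\end{itemize}

Two different cells $x,x'$ of one worker occupy two given pairs of items with probability at most $C\Lambda_x^2\Lambda_{x'}^2e^{-\tau_x-\tau_{x'}}\le Cn^{-4}$. Since $\|u\|_1=\|v\|_1=2$, it follows that $\E|Y_xY_{x'}|\le Cn^{-4}$. Finally,
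\[
\|u\|_2^2=1+o(1),\qquad \|v\|_2^2=\frac{1+o(1)}{(1-\epsilon)^2n}\Big(\frac1{w_a}+\frac1{w_b}\Big),\qquad |B|\ge(1-o(1))(w_a+w_b)n .
\]
Summing over the independent workers, we obtain
\begin{align}\label{eq:var}
{\rm Var}(T)\le\frac{4e^{-2}(N-L)+o(m)}{(1-\epsilon)^2\,w_aw_b(w_a+w_b)\,n^3}.
\end{align}

\paragraph{Conclusion.} Each worker contributes at most $k\|u\|_\infty\|v\|_\infty\le C/n$ to $|T|$. Also $\E T/n\le Cmh^2/n=o(m/n^3)$. So the range term in Bernstein's inequality is absorbed by the $o(m)$ in~\eqref{eq:var}. With~\eqref{eq:meanlow}, we get
\[
-\log\PP[T\le0]\ge(1-o(1))(1-3\epsilon)^6\,\frac{e^2\,w_aw_b(w_a+w_b)\,m^4n^3h^4}{2L^2(N-L)+o(m^3)}.
\]
Since $L^2(N-L)\le4N^3/27$, the right side is at least $(1-o(1))(1-3\epsilon)^6\gamma\,mn^3h^4$. By the choice of $\epsilon$, $\PP[T\le0]=o(1/n)$. A union bound over the at most $kn$ comparisons completes the proof.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

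Both parts use a random crowd in which only classes $1$ and $2$ are hard to tell apart. We describe the common construction first. Fix $\epsilon\le1/8$, and let $U$ be the $k\times k$ matrix with all entries $1/k$.

In each of the three sets that define $\Theta^\circ$, a fraction $\epsilon$ of the workers, rounded up, are \emph{honest}. Their confusion matrix is $(1-\beta_0)U+\beta_0I$, where $\beta_0:=4\epsilon^{-1}\sqrt{96k/m}$. For large $m$ we have $\beta_0\le1/2$, so all its entries are at least $\rho$. The KL-divergence between two classes, summed over all honest workers, is at most $4km\beta_0^2\le C$.

The other $m'\ge(1-2\epsilon)m$ workers are generated independently. Each draws her behavior on classes $1$ and $2$ from a prior specified below, and answers $a$ on every class $a\ge3$. Each of her answers is then replaced by a uniform one with probability $k\rho$. Finally, her answers are renamed by her own uniformly random permutation of $[k]$. An estimator could simulate these last two operations, so we may give it the raw answers.

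We check that this crowd is likely to lie in $\Theta^\circ(h,\rho)$. All its entries are at least $\rho$. Because of the permutations, $\E[C_g^\diamond/\pi]=U+\epsilon_g\beta_0(I-U)$ for some $\epsilon_g\ge\epsilon$. The expected squared Frobenius deviation from this mean is at most $4k/m$. By Markov's inequality, all three deviations are at most $\sqrt{96k/m}=\epsilon\beta_0/4$ with probability at least $7/8$. In that case $\kappa$ and the singular values of each $C_g^\diamond$ are at least $\pi\epsilon\beta_0/2\ge\pi/\sqrt m$, as required.

Under both priors below, the raw answer on classes $1$ and $2$ lies in $\{1,2\}$ with probability at least $1/2$. So for any pair of classes other than $\{1,2\}$, each of the $m'$ workers has total variation distance at least $1/4$ between the two columns. She therefore contributes at least $\pi/32$ to $m\Hbar$ for that pair, which is more than enough.

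It remains, in each part, to check the separation of classes $1$ and $2$ and to bound the probability of success on the random crowd. The crowd will lie in $\Theta^\circ(h,\rho)$ with probability at least $1/2$. Hence $1-\mathcal R$ is at most twice the best probability of success on the random crowd.

\subsection{Proof of Part (a)}

Take $\epsilon=1/8$ and put
\[
\nu:=\max\Big\{\rho,\frac{256h}\pi\Big\}\le\frac14,\qquad \beta:=8\sqrt{\frac{\nu h}\pi}\le\frac\nu2,\qquad q:=\nu+\frac1{4(1+n\pi)}\le\frac12 .
\]
A worker has type $s=0$ with probability $1/2$, and types $s=\pm1$ with probability $1/4$ each. On classes $1$ and $2$ her raw answer is $1$ or $2$. Type $0$ answers $2$ with probability $q$ on both classes. Type $s=\pm1$ answers $2$ with probability $\nu+s\beta$ on class $1$ and $\nu-s\beta$ on class $2$.

After the noise is added, the last two probabilities differ by at least $\beta$ and sum to at most $4\nu$. So a worker of type $\pm1$ contributes at least $\pi\beta^2/(16\nu)=4h$ to the separation of classes $1$ and $2$. For large $m$, there are at least $m/4$ such workers with probability at least $7/8$. Thus the crowd lies in $\Theta^\circ(h,\rho)$ with probability at least $3/4$.

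\begin{lemma}\label{lem:flip}
Suppose that $y$ and $y'$ differ only at an item $j$, which has class $1$ in one and class $2$ in the other. Then the KL-divergence between the two laws of one worker's raw answers, averaged over her type, is at most $C\Info$.
\end{lemma}

\begin{proof}
If $nh>1$, then $\Info=h$. Revealing the type bounds the divergence by $16\pi\beta^2/\nu\le Ch$.

Now assume $nh\le1$. Let $\Omega$ be the worker's record on the other items of classes $1$ and $2$. Its law $p_s$ under type $s$ is the same for $y$ and $y'$. Given $\Omega$, and given that she labels $j$, her probabilities of answering $2$ under $y$ and $y'$ differ by $2\beta|\E[s|\Omega]|$. Both lie between $q\PP[s=0|\Omega]$ and $1/2$. Bounding the KL-divergence by the $\chi^2$-divergence gives
\begin{align}\label{eq:kl}
{\rm KL}\le\frac{8\pi\beta^2}{q}\,\E\Big[\frac{\E[s|\Omega]^2}{\PP[s=0|\Omega]}\Big]=\frac{\pi\beta^2}q\sum_\Omega\frac{(p_1(\Omega)-p_{-1}(\Omega))^2}{p_0(\Omega)}.
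\end{align}
For $s,s'\in\{\pm1\}$, independence across items gives
\[
\sum_\Omega\frac{p_s(\Omega)p_{s'}(\Omega)}{p_0(\Omega)}=F(s,s'):=\prod_r\Big(1+\frac{\pi\,a_r(s)a_r(s')}{q(1-q)}\Big),\qquad a_r(s):=\nu-q\pm s\beta,
\]
where the sign is determined by the class of $r$. The sum in~\eqref{eq:kl} is therefore the integral of $\partial_s\partial_{s'}F$ over $[-1,1]^2$. On this square,
\[
\Xi:=\frac{n\pi\max_{r,s}a_r(s)^2}{q(1-q)}\le4n\pi(q-\nu)+\frac{4n\pi\beta^2}{\nu}\le1+256nh\le C .
\]
The product rule gives
\[
|\partial_s\partial_{s'}F|\le e^\Xi(1+\Xi)\frac{n\pi\beta^2}{q(1-q)}.
\]
Hence ${\rm KL}\le Cn(\pi\beta^2/q)^2\le Cnh^2(\nu/q)^2$. Since $\nu/q\le\min\{1,4(1+n\pi)\nu\}$, this is at most $C\Info$.
\end{proof}

Choose a uniformly random item $J$ of class $2$. Give the estimator the vector $\tilde y$ that agrees with $y$ except that $\tilde y_J=1$. For large $n$, with probability at least $15/16$, the item $J$ exists and the set $\{j:\tilde y_j=1\}$ has at least $nw_1/2$ elements. Given $\tilde y$, the index $J$ is uniform on this set, and the true partition determines it.

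The workers are independent. By Lemma~\ref{lem:flip}, the conditional mutual information between $J$ and the answers is at most $Cm\Info+C$, where the last term accounts for the honest workers. Fano's inequality bounds the probability of finding $J$ by $(Cm\Info+C)/\log(nw_1/2)$. This is at most $1/16$ if the constant $c$ of the theorem is small and $n$ is large. So the probability of success on the random crowd is at most $1/8$, and $\mathcal R\ge3/4$.

\subsection{Proof of Part (b)}

Choose $\epsilon\le1/8$ with $(1-3\epsilon)^{-4}(1-\eta)<1-\eta/2$. Define
\begin{gather*}
\bar n:=(w_1+w_2)n,\qquad \alpha_a:=\frac{w_a}{w_1+w_2}\quad(a=1,2),\qquad \psi:=\frac{\alpha_2-\alpha_1}3,\\
q:=\frac2{\bar n},\qquad \lambda:=\frac{3h}{(1-3\epsilon)(k-1)},\qquad \beta:=\sqrt{\bar n\lambda}\to0 .
\end{gather*}

\paragraph{The prior.} A \emph{coin} shows heads with probability $p_1$ on items of class $1$ and $p_2$ on items of class $2$. Its type is drawn as follows:
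\[
(p_1,p_2)=\begin{cases}
(\lambda,0)&\mbox{with probability }1/3,\\
(0,\lambda)&\mbox{with probability }1/3+\psi\beta,\\
(\lambda/\beta+\psi\lambda,\ \lambda/\beta)&\mbox{with probability }\beta,\\
(q,q)&\mbox{otherwise}.
\end{cases}
\]
The first two types carry the information, and the last type masks them. The third type compensates for unequal class probabilities. The rates of the first three types are at most $2\lambda/\beta=\beta q$. Direct computation gives
\begin{align}\label{eq:moments}
\E[p_1-p_2]=0,\quad \E[(p_1-p_2)p_1]=\big(\tfrac23\alpha_2+o(1)\big)\lambda^2,\quad \E[(p_1-p_2)p_2]=-\big(\tfrac23\alpha_1+o(1)\big)\lambda^2,
\end{align}
and $\E[|p_1-p_2|\max\{p_1,p_2\}]\le2\lambda^2$.

Each worker has $k-1$ independent coins, indexed by $l=2,\dots,k$. On an item of class $1$ or $2$ she tosses all of them. She answers the smallest $l$ whose coin shows heads, or $1$ if there is none.

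There are $N':=(k-1)m'$ coins. With probability $1-o(1)$, a fraction $2/3+o(1)$ of them are of the first two types. All rates are $O(1/n)$ and $\rho=o(\lambda)$, so each such coin contributes $(1-o(1))\lambda/2$ to the separation of classes $1$ and $2$. The total is $(1-o(1))N'\lambda/3\ge mh$. Thus the crowd lies in $\Theta^\circ(h,\rho)$ with probability at least $7/8-o(1)$.

We give the estimator all the tosses, and the labels of all items outside classes $1$ and $2$. In the rest of the proof we fix a true label vector $y$ whose class sizes satisfy $n_a=(1+o(1))\alpha_a\bar n$ for $a=1,2$. This holds with probability $1-o(1)$.

\paragraph{One coin.} Let $p_y(X)$ be the probability that a coin of random type produces the toss vector $X$. The last type alone gives
\begin{align}\label{eq:mask}
p_y(X)\ge(1-o(1))\,\frac{e^{-2}}3\,q^{|X|},
\end{align}
where $|X|$ is the number of heads. For an item $j$ of class $1$, let $y^j$ be obtained by moving $j$ to class $2$. Put $\xi_j(X):=p_{y^j}(X)/p_y(X)-1$, so that $\E[\xi_j]=0$ under $p_y$.

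Suppose that, outside $j$, the vector $X$ has $s_1$ heads in class $1$ and $s_2$ heads in class $2$. Then $|p_{y^j}(X)-p_y(X)|=|\Gamma(s_1,s_2)|$, where
\[
\Gamma(s_1,s_2):=\E\big[(p_1-p_2)\,p_1^{s_1}p_2^{s_2}(1-p_1)^{n_1-1-s_1}(1-p_2)^{n_2-s_2}\big].
\]
The last type does not contribute to $\Gamma$. For the other types,
\[
(1-p_1)^{n_1-1}(1-p_2)^{n_2}=1-(1+o(1))\,\bar n(\alpha_1p_1+\alpha_2p_2).
\]
By~\eqref{eq:moments}, both the constant term and the linear term cancel in $\Gamma(0,0)$. We obtain
\begin{gather*}
\Gamma(0,0)=o(\bar n\lambda^2),\qquad \Gamma(1,0)=\big(\tfrac23\alpha_2+o(1)\big)\lambda^2,\qquad \Gamma(0,1)=-\big(\tfrac23\alpha_1+o(1)\big)\lambda^2,\\
|\Gamma(s_1,s_2)|\le2\lambda^2(\beta q)^{s_1+s_2-1}\qquad\mbox{for }s_1+s_2\ge1 .
\end{gather*}
Together with~\eqref{eq:mask}, these estimates give the pointwise bound
\begin{align}\label{eq:pointwise}
|\xi_j(X)|\le C\beta^4(X_j+1/n).
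\end{align}
They also bound $\chi^2:=\E[\xi_j^2]$:
\begin{align*}
\chi^2&\le(3e^2+o(1))\sum_{s_1,s_2}\frac{n_1^{s_1}n_2^{s_2}}{s_1!\,s_2!}\,\frac{\Gamma(s_1,s_2)^2}{q^{s_1+s_2+1}}\\
&=(3e^2+o(1))\,\frac{4\lambda^4}{9q^2}\,(n_1\alpha_2^2+n_2\alpha_1^2)
=\Big(\frac{e^2}3+o(1)\Big)\alpha_1\alpha_2\bar n^3\lambda^4 .
\end{align*}
Here the term with $s_1=s_2=0$ is $o(\bar n^3\lambda^4)$, and the terms with $s_1+s_2\ge2$ sum to $O(\beta^2\bar n^3\lambda^4)$. Substituting the value of $\lambda$ shows that, for large $n$,
\begin{align}\label{eq:exponent}
\frac{N'\chi^2}8\le\frac{1+o(1)}{(1-3\epsilon)^4}\,\gamma\,mn^3h^4\le\Big(1-\frac\eta2\Big)\log n .
\end{align}

\paragraph{All coins.} Let $L_j$ be the sum of $\log(1+\xi_j)$ over the $N'$ independent coins. Define
\[
Z:=\sum_{j:\,y_j=1}\min\{1,e^{L_j}\}.
\]
We show that $Z$ is polynomially large with high probability.

Since $\xi_j=o(1)$ uniformly and $\E[\xi_j]=0$, we have $\E[e^{L_j/2}]=\exp(-(1+o(1))N'\chi^2/8)$. Let $\widetilde\E$ denote expectation after tilting the law by $e^{L_j/2}$. The coins remain independent. The expansion $\sqrt{1+\xi}\,\log(1+\xi)=\xi+O(|\xi|^3)$ shows that each summand of $L_j$ has tilted mean $o(\chi^2)$. Its tilted second moment is $O(\chi^2)$. Hence $\widetilde\E|L_j|=o(\log n)$. By Jensen's inequality and~\eqref{eq:exponent},
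\[
\E\min\{1,e^{L_j}\}=\E[e^{L_j/2}]\;\widetilde\E[e^{-|L_j|/2}]\ge n^{-1+\eta/2-o(1)} .
\]
So $\E Z\ge n^{\eta/2-o(1)}$.

To bound the variance, remove one coin, with toss vector $X$. Let $f_j\le1$ be the resulting summands and $Z^-$ their sum. They are independent of $X$, and
\[
|Z-Z^-|\le\sum_jf_j|\xi_j(X)|,\qquad Z^-\le\min\{2Z,n\}.
\]
All rates are at most $q$. So~\eqref{eq:pointwise} gives $\E[\xi_j^2]\le C\beta^8/n$, and $\E|\xi_j\xi_{j'}|\le C\beta^8/n^2$ for $j\ne j'$. The Efron--Stein inequality now yields
\[
{\rm Var}(Z)\le N'\,\E[(Z-Z^-)^2]\le\frac{CN'\beta^8}n\,\E\Big[Z^-+\frac{(Z^-)^2}n\Big]\le C\log n\cdot\E Z,
\]
because $N'\beta^8/n\le Cmn^3h^4$. By Chebyshev's inequality, $Z\ge n^{\eta/3}$ with probability $1-o(1)$.

\paragraph{Conclusion.} Let $L_j'$ be the log-likelihood ratio of $y^j$ to $y$ computed from the honest workers. It is independent of the coins, and satisfies $\E[-L_j']\le C$ and $\E[e^{L_j'}]=1$. Its negative part therefore has mean at most $C+1$, so $\PP[L_j'<-\sqrt{\log n}]=o(1)$. By Markov's inequality, given the coins, the items with $L_j'\ge-\sqrt{\log n}$ carry at least half of $Z$ with probability $1-o(1)$. Then
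\[
\sum_{j:\,y_j=1}\frac{\PP[y^j\,|\,\mbox{data}]}{\PP[y\,|\,\mbox{data}]}=\frac{w_2}{w_1}\sum_{j:\,y_j=1}e^{L_j+L_j'}\ge\frac12\,e^{-\sqrt{\log n}}\,n^{\eta/3}\to\infty .
\]
So the posterior probability of the true label vector tends to zero in probability.

For any $\delta>0$, the probability that an estimator outputs $y$ is at most $\delta$ plus the probability that the posterior of $y$ exceeds $\delta$. Hence it tends to zero. An estimator of the partition yields an estimator of $y$ with at least half its success probability, by guessing which of the two remaining classes is class $1$. Therefore $\mathcal R\to1$.

\section{Proof of Theorem~\ref{thm:onecoin}}\label{app:onecoin}

For a one-coin worker, $\lambda_{xa}\ne\lambda_{xb}$ only if the answer of cell $x$ is $a$ or $b$. In that case
\[
\lambda_x^+=\pi\max\Big\{p_i,\frac{1-p_i}{k-1}\Big\}\ge\frac\pi k .
\]
Inequality~\eqref{eq:PH} therefore gives $P_{ab}\ge cmh\min\{1,n\pi\}$. It follows that $P_{ab}^2/V\ge cmnh^2$. Since $h\le\pi$, we also have $P_{ab}\ge cmh\min\{1,nh\}$. If the constant in the hypothesis is large, then $R\ge P_{ab}>K_1\theta$ for every block with at least two classes. Lemma~\ref{lem:leaves} completes the proof.

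\end{document}
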